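# Which Player Needs Two-Way Links? Sharp Communication Complexity of Single-Round Decentralized Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

DGDA-VR solves decentralized stochastic nonconvex strongly-concave minimax problems with one communication round per iteration. Its known guarantee is the same on directed and undirected networks. We ask whether the direction of the links matters, and for which player. Let $\kappa$ be the condition number and $\gamma$ the spectral gap. We show that the method needs $\Theta(\Gamma\epsilon^{-2})$ rounds in the worst case, where

- $\Gamma=\kappa+\sqrt\kappa/\gamma$ if both variables are mixed over two-way links;
- $\Gamma=\kappa+\kappa^{3/4}/\gamma+1/\gamma^2$ if only the dual variable is;
- $\Gamma=\kappa/\gamma^2$ if the dual variable may use one-way links.

The previous bound was $\kappa^3+\kappa^2/\gamma^2$. In all three cases the leading oracle complexity is $\mathcal O(\kappa^{3/2}M^{-1}\epsilon^{-3})$ for each of the $M$ agents. The exponent $3/4$ rests on a regularity property: concavity in the dual variable controls second differences of the primal gradient.

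## 1 Introduction

Suppose that $M$ agents on a connected network want to solve

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^m} f(x,y)\triangleq\frac1M\sum_{i=1}^M f_i(x,y).\tag{1}$$

Each $f_i$ is smooth and strongly concave in $y$, and only agent $i$ can sample its gradient. Zhang, Mancino-Ball, Aybat and Xu [1] proposed DGDA-VR for this problem. It combines gradient descent ascent (GDA), gradient tracking and the SPIDER estimator [2], and it communicates once per iteration. Its mixing matrix need not be symmetric, so the links may be one-way.

The bound in [1] depends on the network only through the spectral gap. It does not say whether one-way links have a cost, or whether the two players pay it equally. The second point matters because their messages can differ greatly in length. In the neural network experiment of [1], $d\approx1.6\times10^5$ and $m=784$. A return channel for $y$ alone would add less than one percent to the traffic. We therefore give each player its own mixing matrix and ask which of the two must be symmetric.

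**Contributions.** We answer this question up to universal constants.

1. We prove the three round complexities in the abstract, together with the $\kappa^{3/2}/M$ oracle complexity (Theorem 1). With equal mixing matrices the iteration is that of [1], and only its parameters change. On a slow undirected network, it has the accelerated dependence $\sqrt\kappa$ without momentum.
2. Two short regularized runs of the same iteration give the stopping criteria of [1] at the same leading cost (Theorem 2).
3. No constant step sizes that converge on the whole problem class improve any of the three round complexities (Theorem 3).

**Notation and definitions.** For a matrix $A$ with rows $a_1,\dots,a_M$, let $\bar a$ be the mean row and $A_\perp=A-\mathbf 1\bar a^\top$. We use the normalized inner product $\langle A,B\rangle=\frac1M\sum_i\langle a_i,b_i\rangle$, so $\|A\|^2=\|\bar a\|^2+\|A_\perp\|^2$. Let $\Pi=\frac1M\mathbf 1\mathbf 1^\top$. The local iterates $z_i=(x_i,y_i)$ form the rows of $Z=[X,Y]$. The letters $c,C$ denote positive universal constants, and $\Lambda$ denotes a quantity of the form $C\Gamma^C$. All three may change from line to line.

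**Organization.** Section 2 reviews earlier work, Section 3 gives the assumptions, and Section 4 states the method and the results. The proofs are in the appendices.

## 2 Related Work

| Method | Links for $x$ | Links for $y$ | Oracle calls per agent | Rounds | Single round |
|---|---|---|---|---|---|
| DREAM [3] | two-way | two-way | $\kappa^3/M$ | $\kappa^2/\sqrt\gamma$ | no |
| DGDA-VR [1] | any | any | $\kappa^4+\kappa^3/\gamma^2$ | $\kappa^3+\kappa^2/\gamma^2$ | yes |
| **This paper, I** | two-way | two-way | $\kappa^{3/2}/M$ | $\Theta(\kappa+\sqrt\kappa/\gamma)$ | yes |
| **This paper, II** | any | two-way | $\kappa^{3/2}/M$ | $\Theta(\kappa+\kappa^{3/4}/\gamma+1/\gamma^2)$ | yes |
| **This paper, III** | any | any | $\kappa^{3/2}/M$ | $\Theta(\kappa/\gamma^2)$ | yes |

*Table 1: Leading coefficients of $\epsilon^{-3}$ (oracle calls) and $\epsilon^{-2}$ (rounds). The symbol $\Theta$ means tight for this iteration, in the sense of Theorem 3.*

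**Decentralized optimization.** The spectral dependence of gradient tracking for minimization is studied in [4, 5, 6]. Convexity of the local functions can allow step sizes that do not depend on an undirected network [7]. Han [8] analyzes gradient tracking through dissipativity, a viewpoint we also use.

**Minimax optimization.** The standard global analysis of GDA takes $\eta_y/\eta_x$ of order $\kappa^2$ [9]. That ratio is necessary if strong concavity is weakened to the Polyak–Łojasiewicz condition [10]. Li, Farnia, Das and Jadbabaie [11] showed that a ratio of order $\kappa$ is necessary and sufficient for local convergence.

Our energy estimate adds a weighted squared velocity to the objective. Related potentials appear in [12, 13], and the squared velocity is the classical Krasovskii function for saddle flows [14]. The use of one proximal subproblem to convert between stationarity measures follows [15, 16].

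Among decentralized methods, DAMA [17] has leading oracle complexity $\kappa^3M^{-1}\epsilon^{-3}$ under the weaker Polyak–Łojasiewicz assumption. D-GDMax [18] uses local maximization and needs $\mathcal O(\kappa^2\epsilon^{-2})$ rounds for (1) on a fixed network.

**Comparison with multi-round methods.** Our round bounds improve on all single-round bounds for (1) that we know of. We are not aware of earlier work that separates the two players' need for symmetry.

If many rounds per iteration are allowed, one can simulate an accelerated centralized method [16] with repeated gossip. Up to logarithms, this takes $\sqrt{\kappa/\gamma}\,\epsilon^{-2}$ rounds on undirected networks and $\sqrt\kappa\,\gamma^{-1}\epsilon^{-2}$ on directed ones. We do not improve these counts. Such schemes need the coordination that DGDA-VR was designed to avoid.

## 3 Preliminaries

The first three assumptions are those of [1], with the independence of the samples made explicit.

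**Assumption 1.** Each $f_i$ is $L$-smooth, and each $f_i(x,\cdot)$ is $\mu$-strongly concave. Let $\kappa=L/\mu$.

**Assumption 2.** The function $\Phi(x)=\max_yf(x,y)$ has a finite infimum $\Phi^*$.

We write $y^*(x)$ for the maximizer. The function $\Phi$ is $(\kappa+1)L$-smooth [1, Lemma 1].

**Assumption 3.** The oracle $\tilde\nabla f_i(z;\xi)$ is unbiased and has variance at most $\sigma^2$, where $\sigma>0$. It satisfies $\mathbf E\|\tilde\nabla f_i(z;\xi)-\tilde\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2$. All samples are independent.

**Assumption 4.** The matrices $W_x,W_y$ are nonnegative and doubly stochastic. Each satisfies $\|W-\Pi\|_2\le\rho=1-\gamma$, where $\gamma\in(0,1]$.

**Definition 1.** A mixing matrix is *two-way* if it is symmetric and its eigenvalues are at least $-1/2$. Set

$$\Gamma=\begin{cases}\kappa+\sqrt\kappa/\gamma&\text{Case I: }W_x\text{ and }W_y\text{ are two-way},\\ \kappa+\kappa^{3/4}/\gamma+1/\gamma^2&\text{Case II: }W_y\text{ is two-way},\\ \kappa/\gamma^2&\text{Case III: no further assumption}.\end{cases}$$

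The ring with weights $1/3$ used in [1] is two-way. So is $(I+W)/2$ for any symmetric $W$.

**Definition 2.** The stationarity measure is

$$\mathcal S(Z)=\|\nabla_xf(\bar z)\|^2+L\big(\Phi(\bar x)-f(\bar z)\big)+L^2\|Z_\perp\|^2 .$$

It also controls the dual gradient, because $\|\nabla_yf(\bar z)\|^2\le2L(\Phi(\bar x)-f(\bar z))$.

## 4 DGDA-VR with Two Mixing Matrices

**Algorithm 1.** Given $Z^0$, let $v_i^0$ average at least $S_1$ fresh stochastic gradients at $z_i^0$. Choose any $D^0$ with $\bar d^0=\bar v^0$. For $t=0,1,\dots$:

1. Set $X^{t+1}=W_xX^t-\eta_xD_x^t$ and $Y^{t+1}=W_yY^t+\eta_yD_y^t$.
2. If $q$ divides $t+1$, let $v_i^{t+1}$ average $S_1$ fresh stochastic gradients at $z_i^{t+1}$. Otherwise, obtain it by adding to $v_i^t$ the average of $S_2$ fresh differences $\tilde\nabla f_i(z_i^{t+1};\xi)-\tilde\nabla f_i(z_i^t;\xi)$.
3. Set $D_x^{t+1}=W_x(D_x^t+V_x^{t+1}-V_x^t)$ and $D_y^{t+1}=W_y(D_y^t+V_y^{t+1}-V_y^t)$.

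For $W_x=W_y$ this is DGDA-VR. Double stochasticity gives $\bar d^t=\bar v^t$, and hence

$$\bar x^{t+1}=\bar x^t-\eta_x\bar v_x^t,\qquad\bar y^{t+1}=\bar y^t+\eta_y\bar v_y^t.\tag{2}$$

### 4.1 Main Results

**Theorem 1.** Let Assumptions 1–4 hold. There are universal constants $c_0,C$ and a quantity $\Lambda=C\Gamma^C$ with the following property. Choose

$$\eta_y=\frac{c_0\kappa}{L\Gamma},\qquad\eta_x=\frac{c_0^2}{L\Gamma},\tag{3}$$

$$S_1=\Big\lceil\frac{C\kappa\sigma^2}{M\epsilon^2}\Big\rceil,\qquad q=\Big\lceil M\Lambda+\frac{\Gamma\sigma}{\sqrt\kappa\,\epsilon}\Big\rceil,\qquad S_2=\Big\lceil\frac{C\kappa^2q}{M\Gamma^2}\Big\rceil,$$

and let

$$\Delta_0=\mathbf E\Big[\Phi(\bar x^0)-\Phi^*+\tfrac1L\|\bar v_x^0\|^2+\tfrac\Lambda L\big(\|\bar v_y^0\|^2+\|D_\perp^0\|^2+L^2\|Z^0_\perp\|^2\big)\Big].$$

Then $\frac1T\sum_{t<T}\mathbf E\,\mathcal S(Z^t)\le\epsilon^2$ for all $T\ge C\Gamma(1+L\Delta_0/\epsilon^2)$.

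The next result replaces $\Delta_0$ by the primal gap and gives the three criteria of [1].

**Theorem 2.** Let Assumptions 1–4 hold, and let all agents start at $z^0=(x^0,y^0)$. Put $\Delta=\Phi(x^0)-\Phi^*$, $G_0^2=\frac1M\sum_i\|\nabla f_i(z^0)\|^2$ and $\ell=\log(2M\Gamma(1+G_0/\epsilon))$. Three consecutive runs of Algorithm 1, the first and last with a quadratic regularizer in $x$, produce points with

$$\mathbf E\|\nabla\Phi(\bar x)\|^2\le\epsilon^2,\qquad\mathbf E\|\bar y-y^*(\bar x)\|^2\le\frac{\epsilon^2}{L^2},\qquad\mathbf E\sum_i\|z_i-\bar z\|^2\le\frac{\epsilon^2}{L^2}.$$

They use at most $C\Gamma L\Delta/\epsilon^2+\Lambda\ell$ rounds. The number of oracle calls per agent is at most

$$\frac{C\kappa^{3/2}L\Delta\sigma}{M\epsilon^3}+\Lambda\ell^2\Big(1+\frac{L\Delta+M\sigma^2}{\epsilon^2}\Big).$$

Fix $L,\mu,W_x,W_y$. Call positive step sizes *safe* if, with exact gradients, $\mathcal S(Z^t)\to0$ for every problem satisfying Assumptions 1–2 and every start with $\bar d^0=\bar v^0$. The step sizes (3) are safe by Lemma 6 below.

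**Theorem 3.** Let $\kappa$ exceed a universal constant, and let $\gamma\in(0,1]$. In each of Cases I–III there are matrices $W_x,W_y$ on four agents for which all safe step sizes satisfy $\eta_x\le C/(L\Gamma)$.

Consequently, for any $\Delta\ge4\epsilon^2/L$, there is a problem with primal gap $\Delta$ on which all safe step sizes give $\|\nabla\Phi(\bar x^t)\|^2=\mathcal S(Z^t)=4\epsilon^2$ for every $t\le c\Gamma L\Delta/\epsilon^2$.

In Cases I and II, $W_y$ may be chosen arbitrarily. In Case III, $W_x$ may be chosen arbitrarily. In particular, the free matrix may be the exact average $\Pi$.

**Remark 1.** The term $\gamma^{-2}$ is added when the primal player uses one-way links. It is multiplied by $\kappa$ when the dual player does. Given a directed $W$, the choice $W_x=W$ and $W_y=\frac12I+\frac14(W+W^\top)$ is in Case II with gap $\gamma/2$, and it sends only dual vectors backwards. For $\gamma=\kappa^{-1/2}$, the three cases give $\kappa$, $\kappa^{5/4}$ and $\kappa^2$, while [1] gives $\kappa^3$.

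**Remark 2.** On the ring of [1], the proofs give $\Theta(\kappa+\sqrt\kappa M^2)$ as the coefficient of $L\Delta/\epsilon^2$. On the one-way ring with self-weight $1/2$, the spectral gap has the same order, but the coefficient is $\Omega(\kappa M^3)$. Thus self-loops do not remove the separation.

**Remark 3.** The authors of [1] ask whether the factor $1/\kappa$ in their dual step size can be removed. By (3), it can in every case. In Case I with $\kappa\ge\gamma^{-2}$, both step sizes are of an order independent of the network.

## 5 Conclusion

The spectral gap alone does not determine the round complexity of DGDA-VR. Symmetric mixing matters for both players, and it matters more for the dual one. Our lower bounds concern this iteration with safe constant step sizes, not all decentralized algorithms. We have not optimized the polynomial $\Lambda$ in the lower-order terms.

## Appendix A Notation

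We divide the objective by $L$, so that $L=1$ and $\mu=1/\kappa$.

- Let $F(Z)=\frac1M\sum_if_i(z_i)$. In the normalized inner product, $F$ is $1$-smooth and $\mu$-strongly concave in $Y$. Its gradient $G(Z)$ has rows $\nabla f_i(z_i)$.
- Let $G^t=G(Z^t)$, $E^t=V^t-G^t$ and $\mathcal S^t=\mathcal S(Z^t)$.
- For a sequence $a$, let $\delta a^t=a^{t+1}-a^t$ and $\|a\|_T^2=\sum_{t=0}^{T-1}\|a^t\|^2$. The subscript $\mathbb Z$ denotes summation over all integers.
- For a square-summable sequence with Fourier transform $\hat a$, let
$$[a]^2=\frac1{2\pi}\int_{-\pi}^\pi|e^{\mathrm i\omega}-1|\,\|\hat a(\omega)\|^2d\omega .$$
This seminorm measures half a derivative, and $[a]^2\le2\|a\|_{\mathbb Z}^2$.
- For points $Z,Z'$ with gradients $G,G'$, let
$$\mathcal H(Z,Z')=\langle G'_x-G_x,X'-X\rangle-\langle G'_y-G_y,Y'-Y\rangle+2\|X'-X\|^2.$$
Put $\mathcal H^t=\mathcal H(Z^t,Z^{t+1})$ and $H=\sum_{t<T}\mathcal H^t$.

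## Appendix B The Overview of the Proof

The quantity $H$ is the dissipation along the trajectory. We add a multiple of $H$ to the descent inequality for $F$. What remains is the work done by the gradient increments on the two tracking recursions.

With two-way mixing, this work is nonnegative up to small errors. With general mixing, it can be as negative as $-\gamma^{-2}[u]^2$, where $u$ is the sequence of increments. For the primal player, the direct estimate $[u]^2\le C\kappa H$ gives only Case III. Lemma 4 replaces $\kappa$ by $1+\eta_y\sqrt\kappa$ when the dual trajectory is smooth in time. This gives Case II.

## Appendix C Convergence Analysis

### C.1 Bounds of the Dissipation and the Dual Suboptimality

**Lemma 1.** For any two points, with $\delta$ denoting their difference,

$$\mathcal H\ge\|\delta X\|^2+\mu\|\delta Y\|^2,\qquad\|\delta G_y\|^2\le2\mathcal H,\qquad\|\delta G\|^2\le\|\delta Z\|^2\le\kappa\mathcal H.$$

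*Proof.* Mollification preserves Assumption 1, so we may take $F$ to be $C^2$. Write its Hessian, averaged over the segment, as $\begin{pmatrix}A&B\\B^\top&-N\end{pmatrix}$. Then $\|A\|,\|B\|\le1$ and $\mu I\preceq N\preceq I$. The terms with $B$ cancel in $\mathcal H$, so

$$\mathcal H\ge\|\delta X\|^2+\langle\delta Y,N\delta Y\rangle.$$

Also $\|\delta G_y\|^2\le2\|\delta X\|^2+2\langle\delta Y,N\delta Y\rangle$. The claims follow. ∎

**Lemma 2.** Let $\tilde F=F(Z)-\langle G,Z_\perp\rangle$. Then

$$\Phi(\bar x)-\kappa\|\bar g_y\|^2-\tfrac32\kappa\|X_\perp\|^2\le\tilde F\le f(\bar z)+\tfrac12\|Z_\perp\|^2.$$

*Proof.* The upper bound follows from smoothness. For the lower bound, let every row of $Y^*$ equal $y^*(\bar x)$, and put $R=\|Y^*-Y\|$. Smoothness in $X$ and strong concavity in $Y$ give

$$\Phi(\bar x)\le F(X,Y^*)-\langle G_x(X,Y^*),X_\perp\rangle+\tfrac12\|X_\perp\|^2,$$

$$F(X,Y^*)\le F(Z)-\langle G_y,Y_\perp\rangle+\|\bar g_y\|R-\tfrac\mu2R^2.$$

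Add these, use $\|G_x(X,Y^*)-G_x\|\le R$, and maximize over $R$. ∎

### C.2 Bound of the Variation of the Primal Gradient

**Lemma 3.** If $Z_0$ is the midpoint of $Z_-$ and $Z_+$, then

$$\|G_x(Z_+)-2G_x(Z_0)+G_x(Z_-)\|\le3\sqrt{\mathcal H(Z_-,Z_+)}.$$

*Proof.* Write $Z_\pm=(X\pm a,Y\pm b)$, and define

$$\psi(X')=2F(X',Y)-F(X',Y+b)-F(X',Y-b).$$

By concavity, $\psi\ge0$ everywhere. It is also $4$-smooth, so $\|\nabla\psi\|^2\le8\psi$.

Expanding at $Z_\pm$, with concavity in $Y$ and smoothness in $X$, gives

$$F(X\pm a,Y)-F(X,Y\pm b)\le\pm\langle G_x(Z_\pm),a\rangle\mp\langle G_y(Z_\pm),b\rangle+\tfrac12\|a\|^2.$$

Add these two inequalities to $2F(X,Y)\le F(X+a,Y)+F(X-a,Y)+\|a\|^2$. The result is $\psi(X)\le\frac12\mathcal H-2\|a\|^2$. Hence the left side of the claim is at most $\|\nabla\psi(X)\|+2\|a\|\le2\sqrt{\mathcal H}+\sqrt{\mathcal H}$. ∎

The next proof passes from second differences to first differences by a classical dyadic argument; compare [19].

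**Lemma 4.** Let $Z^0,\dots,Z^{T+1}$ be any points, and let $\eta\in(0,1]$. Put

$$\mathcal E=H+\eta^{-2}\|\delta^2Y\|_T^2+\eta^{-1}\big(\|\delta Y^0\|^2+\|\delta Y^T\|^2\big).$$

Let $u^t=\delta G_x^t$ for $0\le t<T$, and $u^t=0$ otherwise. Then

$$[u]^2\le C(1+\eta\sqrt\kappa)\,\mathcal E,\qquad\|\delta u\|_{\mathbb Z}^2\le C\mathcal E.$$

*Proof.* **Extension.** Keep $Z^0,\dots,Z^T$ and $Y^{T+1}$. Extend the path to all integers by setting $\delta X^t=0$ outside $0\le t<T$, and

$$\delta Y^{T+j}=(1-\eta)^j\delta Y^T,\qquad\delta Y^{-j}=(1-\eta)^j\delta Y^0\qquad(j\ge1).$$

On the added steps, $\mathcal H^t$ and $\|\delta G_x^t\|^2$ are at most $\|\delta Y^t\|^2$. Summing the geometric series gives

$$\sum_{t\in\mathbb Z}\mathcal H^t\le\mathcal E,\qquad\|\delta^2Y\|^2_{\mathbb Z}\le\eta^2\mathcal E,\qquad\|\delta G_x-u\|_{\mathbb Z}^2\le\mathcal E.$$

By the last inequality, it suffices to prove the claims for $u=\delta G_x$ on all of $\mathbb Z$.

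**Oscillation at scale $n$.** Define

$$(A_na)^t=\frac1n\sum_{j=0}^{n-1}a^{t+j},\qquad o_n(a)^2=\|a\|_{\mathbb Z}^2-\|A_na\|_{\mathbb Z}^2 .$$

The quadratic form $o_n^2$ has Fourier multiplier

$$m_n(\omega)=1-\Big|\frac1n\sum_{j<n}e^{\mathrm ij\omega}\Big|^2=\frac1{2n^2}\sum_{j,l<n}|e^{\mathrm i(j-l)\omega}-1|^2.$$

It is therefore positive semidefinite, and $o_n(a)\le\min\{\|a\|_{\mathbb Z},n\|\delta a\|_{\mathbb Z}\}$.

Put $N=2n$. For any sequence $a$ with square-summable increments, the parallelogram law gives

$$\sum_t\|a^{t+N}-2a^{t+n}+a^t\|^2=N^2\big(o_N(\delta a)^2-o_n(\delta a)^2\big).\tag{4}$$

Cauchy–Schwarz for the form $o_N^2$ and Lemma 1 give

$$\begin{aligned}\frac1{N^2}\sum_t\mathcal H(Z^t,Z^{t+N})&=\langle A_Nu,A_N\delta X\rangle_{\mathbb Z}-\langle A_N\delta G_y,A_N\delta Y\rangle_{\mathbb Z}+2\|A_N\delta X\|_{\mathbb Z}^2\\&\le\sum_t\mathcal H^t+o_N(u)\,o_N(\delta X)+o_N(\delta G_y)\,o_N(\delta Y)\\&\le\mathcal E+o_N(u)\sqrt{\mathcal E}+\sqrt2N\eta\,\mathcal E.\end{aligned}$$

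By Lemma 3 and smoothness,

$$\|G_x^{t+N}-2G_x^{t+n}+G_x^t\|\le3\sqrt{\mathcal H(Z^t,Z^{t+N})}+\|Z^{t+N}-2Z^{t+n}+Z^t\|.$$

Square this and sum over $t$. Apply (4) to both $G_x$ and $Z$, and use $o_N(\delta Z)^2\le(1+N^2\eta^2)\mathcal E$. We obtain

$$o_N(u)^2\le o_n(u)^2+18\,o_N(u)\sqrt{\mathcal E}+20(1+N\eta)^2\mathcal E.$$

Hence $o_N(u)\le o_n(u)+23(1+N\eta)\sqrt{\mathcal E}$. Since $o_1=0$ and $\|u\|_{\mathbb Z}^2\le\kappa\mathcal E$,

$$o_{2^j}(u)^2\le C\min\{j^2+4^j\eta^2,\ \kappa\}\,\mathcal E.$$

In particular, $\|\delta u\|_{\mathbb Z}^2=4o_2(u)^2\le C\mathcal E$.

**Summing the scales.** For $\omega\ne0$, choose $j\ge1$ with $4\le2^j|e^{\mathrm i\omega}-1|<8$. Then $m_{2^j}(\omega)\ge3/4$, so $|e^{\mathrm i\omega}-1|\le11\cdot2^{-j}m_{2^j}(\omega)$. Therefore

$$[u]^2\le11\sum_{j\ge1}2^{-j}o_{2^j}(u)^2\le C\mathcal E\sum_{j\ge1}\big(j^22^{-j}+\min\{2^j\eta^2,\kappa2^{-j}\}\big)\le C(1+\eta\sqrt\kappa)\mathcal E.\qquad∎$$

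### C.3 Bound of Consensus Error

Let $W$ satisfy Assumption 4. On matrices whose mean row is zero, consider

$$w^{t+1}=Ww^t+r^t,\qquad r^{t+1}=W(r^t+u^t),\qquad p^t=\delta w^t.\tag{5}$$

Set $u^t=0$ outside $0\le t<T$, and let $\iota=\|w^0\|^2+\|r^0\|^2$.

**Lemma 5.** (a) For every such $W$,

$$\gamma^4\|w\|_{T+1}^2+\gamma^3\|w^T\|^2+\gamma^2\|r\|_T^2\le6\|u\|_T^2+\Lambda\iota,$$

$$\Big|\sum_{t<T}\langle u^t,p^t\rangle\Big|\le\gamma^{-2}[u]^2+\|u\|_T^2+\Lambda\iota,\qquad\|p\|_T^2\le2\gamma^{-4}\|\delta u\|_{\mathbb Z}^2+\Lambda\iota.$$

(b) Suppose $W$ is two-way, and put $P^t=\frac12\|p^t\|^2+\frac12\|(I-W)w^t\|^2$. Then

$$\sum_{t<T}\langle u^t,p^t\rangle\ge P^T+\tfrac\gamma4\|p\|_T^2-C\|u\|_T^2-\Lambda\iota,$$

$$\sum_{t<T}\langle u^t,w^{t+1}\rangle\ge-\tfrac1\gamma P^T+\tfrac{\gamma^2}2\|w\|_T^2-5\|p\|_T^2-\|u\|_T^2-\Lambda\iota,$$

$$\|\delta p\|_T^2\le C\|u\|_T^2+\Lambda\iota.$$

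*Proof.* (a) The response to the initial state has squared $\ell_2$ norm at most $\Lambda\iota$. The response to the input is

$$r^t=\sum_{j\ge1}W^ju^{t-j},\qquad w^t=\sum_{j\ge1}jW^ju^{t-1-j}.$$

The first claim follows from $\sum\rho^j\le\gamma^{-1}$, $\sum j\rho^j\le\gamma^{-2}$ and $\sum j^2\rho^{2j}\le\gamma^{-3}$. The input response also satisfies $\|\hat p(\omega)\|\le\gamma^{-2}|e^{\mathrm i\omega}-1|\,\|\hat u(\omega)\|$. Parseval's identity gives the other two claims.

(b) It suffices to treat one coordinate in an orthonormal eigenbasis, with eigenvalue $\lambda$. Put $g=1-\lambda\in[\gamma,3/2]$, $s=1-\lambda^2\in[g/2,1]$ and $k=gw=r-p$. A superscript $+$ marks the next iterate. Then $p^+=\lambda p+\lambda u-gr$ and $k^+=k+gp$. Expansion gives

$$P^+-P=up-sp^2-s\,up+g^2pr-\lambda g\,ur+\tfrac12g^2r^2+\tfrac12\lambda^2u^2.$$

Now use

$$|s\,up|\le\tfrac s4p^2+u^2,\qquad|g^2pr|\le\tfrac s4p^2+3g^2r^2,\qquad|g\,ur|\le\tfrac12u^2+\tfrac12g^2r^2 .$$

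These yield $P^+-P\le up-\frac g4p^2+4g^2r^2+2u^2$. Since $1-|\lambda|\ge g/3$, we have $g^2\|r\|_T^2\le18\|u\|_T^2+\Lambda\iota$. Summation proves the first claim.

A second expansion gives

$$\begin{aligned}p^+w^+-pw&=uw^++p^2-(k^+)^2-(1+\lambda)pk^+-uk^+\\&\le uw^+-\tfrac12(k^+)^2+5p^2+u^2.\end{aligned}$$

Sum this and use $|pw|\le P/\gamma$ and $|k|\ge\gamma|w|$ to obtain the second claim.

Finally, the transfer function from $u$ to $\delta p$ is $\lambda(z-1)^2/(z-\lambda)^2$. On the unit circle, $|z-1|/|z-\lambda|\le1+g/(1-|\lambda|)\le4$. This proves the third claim. ∎

### C.4 Fundamental Inequality

Let $\tau=1/(8\eta_x)$. For $c_0\le1$, the step sizes (3) satisfy

$$\eta_y\le c_0,\quad\kappa/\eta_y=8c_0\tau,\quad\eta_x\le c_0\gamma,\quad\kappa\eta_x^2\le\eta_x\eta_y\le c_0\gamma^2\qquad\text{(all cases)},\tag{6}$$

$$\eta_x(1+\eta_y\sqrt\kappa)\le2c_0\gamma^2,\qquad\kappa^2\eta_x^3\le c_0\gamma^3\qquad\text{(Cases II, III)},\tag{7}$$

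$$\kappa\eta_x\le\eta_y=c_0\gamma^2\qquad\text{(Case III)}.\tag{8}$$

Define

$$\mathcal I=\|\bar v_y^0\|^2+\|Z_\perp^0\|^2+\|D_\perp^0\|^2,\qquad\mathcal R^t=\mathcal S^t+\Gamma^2\mathcal H^t+\|\bar v^t\|^2+\|D_\perp^t\|^2.$$

**Lemma 6.** If $c_0$ is a small enough universal constant, then for every error sequence $E^t$ and every $T\ge1$,

$$\sum_{t<T}\mathcal R^t\le C\Gamma\big(\Phi(\bar x^0)-\Phi^*+\|\bar v_x^0\|^2+\kappa\|\bar e^T\|^2\big)+C\kappa\|\bar e\|_T^2+\Lambda\big(\mathcal I+\|\delta E\|_T^2\big).$$

*Proof.* Call a term *negligible*, written $\mathcal N$, if it is at most

$$Cc_0\tau H+\Lambda(\mathcal I+\|\delta E\|_T^2),$$

where $C$ does not depend on $c_0$ (while $\Lambda$ may). By Lemma 1,

$$\|\delta V\|_T^2\le2\kappa H+2\|\delta E\|_T^2,\qquad\|\delta V_y\|_T^2\le4H+2\|\delta E\|_T^2.\tag{9}$$

By (6), the following terms are therefore negligible:

$$\|\delta V\|_T^2,\qquad\tau\eta_y\|\delta V_y\|_T^2,\qquad\eta_y^{-1}\|\delta Z\|_T^2,\qquad\eta_x\gamma^{-2}\|\delta V\|_T^2.\tag{10}$$

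The two players' consensus errors follow (5), with

$$(w_x,r_x,u_x)=(-X_\perp/\eta_x,\ D_{x\perp},\ \delta V_{x\perp}),\qquad(w_y,r_y,u_y)=(Y_\perp/\eta_y,\ D_{y\perp},\ \delta V_{y\perp}).$$

In both cases $\iota\le\Lambda\mathcal I$.

**Step 1: energy balance.** Smoothness of $F$ gives

$$\delta\tilde F^t\le\langle\bar g^t,\delta\bar z^t\rangle-\langle\delta G^t,Z_\perp^{t+1}\rangle+\tfrac12\|\delta Z^t\|^2.$$

Add $\tau\mathcal H^t$ to both sides, and put $U^t=Z_\perp^{t+1}+\tau[-\delta X^t,\delta Y^t]$. Lemma 5(a) gives $\|U\|_T^2\le\Lambda(H+\mathcal I+\|\delta E\|_T^2)$. By Young's inequality, $\sum_t\langle\delta E^t,U^t\rangle$ is negligible. Thus

$$\tau H+\tilde F^T-\tilde F^0\le\sum_{t<T}\langle\bar g^t,\delta\bar z^t\rangle+2\tau\|\delta X\|_T^2-\sum_{t<T}\langle\delta V^t,U^t\rangle+\mathcal N.$$

By (2), the last sum equals

$$\sum_{b\in\{x,y\}}\frac{\tau\eta_b}2\big(\|\bar v_b^T\|^2-\|\bar v_b^0\|^2-\|\delta\bar v_b\|_T^2\big)+J_x+J_y,$$

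where

$$J_x=\eta_x\sum_{t<T}\langle u_x^t,\tau p_x^t-w_x^{t+1}\rangle,\qquad J_y=\eta_y\sum_{t<T}\langle u_y^t,\tau p_y^t+w_y^{t+1}\rangle.$$

Also $2\tau\|\delta\bar x\|^2=\frac14\eta_x\|\bar v_x\|^2$. Since $\bar g=\bar v-\bar e$ and $\|\delta\bar z\|^2\le\kappa\mathcal H$,

$$\langle\bar g,\delta\bar z\rangle\le-\eta_x\|\bar v_x\|^2+\eta_y^{-1}\|\delta\bar y\|^2+\tfrac\tau4\mathcal H+\tfrac\kappa\tau\|\bar e\|^2 .$$

Using (10) and the upper bound in Lemma 2, we arrive at

$$\begin{aligned}&\tfrac34\tau H+\tfrac34\eta_x\|\bar v_x\|_T^2+\tfrac{\tau\eta_y}2\|\bar v_y^T\|^2+J_x+J_y+\tilde F^T\\&\qquad\le\Phi(\bar x^0)+\|\bar v_x^0\|^2+\tfrac\kappa\tau\|\bar e\|_T^2+2\tau\|\delta X_\perp\|_T^2+\mathcal N.\end{aligned}\tag{11}$$

**Step 2: the dual player.** Let $\chi=1$ in Cases I and II, and $\chi=0$ in Case III. We claim

$$J_y\ge\frac{\gamma^2}{2\eta_y}\|Y_\perp\|_T^2+\frac{\chi\tau}{4\eta_y}\|\delta Y_\perp^T\|^2-\mathcal N.\tag{12}$$

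In Cases I and II, this follows from Lemma 5(b), (10) and $\tau\ge2/\gamma$.

In Case III, Lemma 5(a) bounds both $|J_y|$ and $\gamma^2\eta_y^{-1}\|Y_\perp\|_T^2$ by $C\tau\eta_y\gamma^{-2}\|u_y\|_T^2+\Lambda\mathcal I$. This is negligible by (8) and (9).

**Step 3: the primal player.** We claim

$$J_x\ge2\tau\|\delta X_\perp\|_T^2+2\kappa\|X_\perp^T\|^2-Cc_0\frac{\chi\tau}{\eta_y}\|\delta Y^T\|^2-\mathcal N.\tag{13}$$

The term $\eta_x|\sum_t\langle u_x^t,w_x^{t+1}\rangle|$ is negligible by Lemma 5(a) and (10).

In Case I, Lemma 5(b) and $\tau\eta_x=1/8$ give

$$J_x\ge\frac{\gamma^2}{16\eta_x^2}\|X_\perp^T\|^2+\frac\gamma{32\eta_x^2}\|\delta X_\perp\|_T^2-\mathcal N.$$

By (6), this implies (13) for small $c_0$.

In Cases II and III, Lemma 5(a) and (9) give $\kappa\|X_\perp^T\|^2\le C\kappa^2\eta_x^2\gamma^{-3}H+\mathcal N$, which is negligible by (7). The same lemma gives

$$|J_x|+2\tau\|\delta X_\perp\|_T^2\le C\tau\Big(\frac{\eta_x}{\gamma^2}[u_x]^2+\frac{\eta_x^2}{\gamma^4}\|\delta u_x\|_{\mathbb Z}^2\Big)+\mathcal N.\tag{14}$$

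In Case III, both squared seminorms are at most $4\|u_x\|_T^2$. The right side of (14) is then negligible by (8) and (9).

In Case II, apply Lemma 4 with $\eta=\eta_y$. Equation (2) and the last claim of Lemma 5(b), applied to $W_y$, give $\eta_y^{-2}\|\delta^2Y\|_T^2\le C\|\delta V_y\|_T^2+\Lambda\mathcal I$. Hence

$$\mathcal E\le CH+\eta_y^{-1}\|\delta Y^T\|^2+\Lambda(\mathcal I+\|\delta E\|_T^2).$$

We have $u_x=(\delta G_x+\delta E_x)_\perp$, and the projection does not increase either seminorm. Lemma 4 and (7) therefore bound the right side of (14) by $Cc_0\tau\mathcal E+\mathcal N$. This proves (13).

**Step 4: absorption.** Lemma 2 gives

$$\tilde F^T\ge\Phi^*-2\kappa\|\bar v_y^T\|^2-2\kappa\|\bar e^T\|^2-2\kappa\|X_\perp^T\|^2.$$

Insert this, (12) and (13) into (11). Since $\kappa=8c_0\tau\eta_y$ and

$$\|\delta Y^T\|^2=\eta_y^2\|\bar v_y^T\|^2+\|\delta Y_\perp^T\|^2,$$

the terminal velocities have nonnegative coefficients on the left when $c_0$ is small. Fix such a $c_0$, small enough also to absorb the multiples of $H$ in $\mathcal N$. Divide by $\eta_x$ and use (6). The right side of the lemma then bounds

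$$\Gamma^2H+\|\bar v_x\|_T^2+\|Y_\perp\|_T^2.$$

By (2), (3), (9), Lemma 5(a) and $\kappa/\gamma^2\le\Gamma^2$,

$$\kappa\|\bar v_y\|_T^2+\kappa\|X_\perp\|_T^2+\|D_\perp\|_T^2\le C\Gamma^2H+\Lambda(\mathcal I+\|\delta E\|_T^2).$$

Finally, Lemma 2 and smoothness give

$$\mathcal S\le C\big(\|\bar v_x\|^2+\kappa\|\bar v_y\|^2+\kappa\|X_\perp\|^2+\|Y_\perp\|^2+\kappa\|\bar e\|^2\big).$$

Every term of $\mathcal R^t$ is now bounded. ∎

## Appendix D Complexity Analysis

### D.1 The Proof of Theorem 1

Between refreshes, the rows of $\delta E^t$ are conditionally independent and centered, and $\mathbf E\|\delta E^t\|^2\le\kappa\,\mathbf E\mathcal H^t/S_2$. Let $t_0=q\lfloor t/q\rfloor$. Orthogonality of these increments gives

$$\max\{\mathbf E\|E^t\|^2,\ M\,\mathbf E\|\bar e^t\|^2\}\le\frac{\sigma^2}{S_1}+\frac\kappa{S_2}\sum_{j=t_0}^{t-1}\mathbf E\mathcal H^j.\tag{15}$$

There are at most $T/q$ refresh steps. At these we use $\|\delta E^t\|^2\le2\|E^t\|^2+2\|E^{t+1}\|^2$, which gives

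$$\mathbf E\|\delta E\|_T^2\le\frac{4T\sigma^2}{qS_1}+\frac{3\kappa}{S_2}\mathbf EH.$$

Take the $\Lambda$ of Theorem 1 at least as large as $\Gamma$ and as the $\Lambda$ of Lemma 6. Since $q\ge M\Lambda$ and $T\ge\Gamma$, the three error terms in Lemma 6 have total expectation at most

$$\frac{C'\kappa\sigma^2T}{MS_1}+\frac{C'\kappa^2q}{MS_2}\mathbf EH$$

for a universal $C'$. With a large enough $C$ in $S_1$ and $S_2$, this is at most $\frac14T\epsilon^2+\frac12\Gamma^2\mathbf EH$.

If $\Delta_0$ is finite, then $\mathbf EH$ is finite by induction on $T$, so the last term can be absorbed. For the stated $T$, we obtain

$$\frac1T\sum_{t<T}\mathbf E\mathcal R^t\le\epsilon^2.\tag{16}$$

Since $\mathcal S^t\le\mathcal R^t$, the theorem follows. ∎

For the smallest such $T$, the number of oracle calls per agent is at most

$$S_1\Big(1+\frac Tq\Big)+2TS_2\le\frac{C\kappa^{3/2}\Delta_0\sigma}{M\epsilon^3}+\Lambda\Big(1+\frac{\Delta_0+\sigma^2}{\epsilon^2}\Big).\tag{17}$$

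### D.2 The Proof of Theorem 2

**Regularized runs.** Given centers $c_i$, let $f_i^c=f_i+\|x-c_i\|^2$, and mark the associated quantities with a superscript $c$. These functions satisfy our assumptions with smoothness constant $3$, and they are $1$-strongly convex in $x$. Since $\min\Phi^c\ge\min_xf^c(x,\bar y)$,

$$\Phi^c(\bar x)-\min\Phi^c\le\Phi^c(\bar x)-f^c(\bar z)+\tfrac12\|\nabla_xf^c(\bar z)\|^2\le\mathcal S^c.\tag{18}$$

Run Algorithm 1 on them for $K$ steps, with $q=1$, batch size $S$, and the step sizes (3) for the new constants. Let $a_t=\mathbf E\mathcal R^{c,t}$ and $A_s=\sum_{t=s}^Ka_t$. Applying Lemma 6 from time $s$ and using (18) gives

$$A_s\le\Lambda a_s+\nu,\qquad\nu=\Lambda(K+1)\sigma^2/S.$$

Because $a_s=A_s-A_{s+1}$, it follows that $A_{s+1}-\nu\le(1-1/\Lambda)(A_s-\nu)$. Hence

$$a_K\le\nu+\Lambda e^{-K/\Lambda}a_0.$$

Thus $a_K\le\zeta^2$ for $K=\lceil\Lambda\log(2+\Lambda a_0/\zeta^2)\rceil$ and $S=\lceil\Lambda K\sigma^2/\zeta^2\rceil$. We use $\zeta^2=\epsilon^2/(M\Lambda)$ with a sufficiently large $\Lambda$. This also ensures $S\ge S_1$.

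**First run.** Take $c_i=x^0$ and $D^0=V^0$. Then $a_0\le\Lambda(G_0^2+\epsilon^2)$. At the end of the run, (18) gives

$$\Phi(\bar x)-\Phi^*+\|\bar x-x^0\|^2\le\Delta+\mathcal R^c.$$

Remove the regularizer by subtracting $2(x_i-x^0)$ from both $v_{x,i}$ and $d_{x,i}$. This preserves $\bar d=\bar v$. The resulting state satisfies

$$\|\bar v_x\|^2\le2\mathcal R^c+8\|\bar x-x^0\|^2,\qquad\mathcal I\le C\mathcal R^c.$$

So $\Delta_0\le8\Delta+\epsilon^2$.

**Second run.** Apply Theorem 1 from this state, and stop at a common, uniformly random index $\hat t<T$. By (15) and (16), $\mathbf E\mathcal R^{\hat t}\le\epsilon^2$ and $\mathbf E\|E^{\hat t}\|^2\le CM\epsilon^2$.

**Third run.** Take $c_i=x_i^{\hat t}$, which leaves the current local gradients unchanged. Draw a fresh estimate $V$, and add its difference from $V^{\hat t}$ to $D$. Then $a_0\le\Lambda M\epsilon^2$.

Let $\hat x$ minimize $\Phi^c$, so that $\nabla\Phi(\hat x)=2(\bar c-\hat x)$. Apply strong convexity and (18) at the start and at the end of this run. They give

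$$\mathbf E\|\bar c-\hat x\|^2\le2\epsilon^2,\qquad\mathbf E\|\bar x-\hat x\|^2\le2\zeta^2.$$

Since $\Phi$ is $2\kappa$-smooth, $\mathbf E\|\nabla\Phi(\bar x)\|^2\le16\epsilon^2+16\kappa^2\zeta^2$. The final point also satisfies

$$\|\bar y-y^*(\bar x)\|^2\le2\kappa\mathcal S^c,\qquad\sum_i\|z_i-\bar z\|^2\le M\mathcal S^c.$$

Rescaling $\epsilon$ by a constant gives the three criteria. The regularized runs use at most $\Lambda\ell$ rounds and $\Lambda\ell^2(1+M\sigma^2/\epsilon^2)$ oracle calls per agent. Theorem 1 and (17) account for the rest. ∎

### D.3 The Proof of Theorem 3

Fix safe step sizes. Identify $\mathbb R^2$ with $\mathbb C$, and let $P$ be the cyclic shift of the agents. The problem $f_j=-\frac12|y|^2$ shows that $\eta_y<2$.

**A family of quadratics.** Let $W_xv=\lambda v$, where $|v_j|=1$ and $\sum_jv_j=0$. For $x_1,x_2,y\in\mathbb C$, with $*$ denoting conjugation, define

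$$f_j=-\tfrac a2|x_1|^2+\beta\operatorname{Re}(x_1^*y)+B\operatorname{Re}(x_2^*v_jy)-\tfrac h2|y|^2.$$

Here $\Phi=\frac12(\beta^2/h-a)|x_1|^2$. Assumptions 1–2 hold if $a,\beta,B\in[0,\frac14]$, $h\in[\mu,\frac12]$ and $\beta^2\ge ah$.

Look for a trajectory on which agent $j$ holds $(1+s)^t(\xi_1,v_j\xi_2,1)$. The trackers of $x_1$ and $y$ are then equal to their gradients, which are the same for all agents. Substitution in the two primal updates gives

$$\xi_1=-\frac{\eta_x\beta}{s-\eta_xa},\qquad\xi_2=-\eta_xBA(s),\qquad A(s)=\frac{\lambda s}{(s+1-\lambda)^2}.$$

The dual update holds exactly when

$$\frac s{\eta_y}+h+\frac{\eta_x\beta^2}{s-\eta_xa}+\eta_xB^2A(s)=0.\tag{19}$$

This trajectory satisfies $\bar d=\bar v$ and does not involve $W_y$. If $\xi_2\ne0$ and $|1+s|\ge1$, its consensus error does not vanish, which contradicts safety.

**(i) The term $\kappa$.** This step is the quadratic obstruction of [11]. Take $B=0$, $a=\beta=\frac14$ and $h=\mu$. On consensual iterates, the update matrix for $(x_1,y)$ has determinant

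$$1+\eta_xa-\eta_y\mu+\eta_x\eta_y(\beta^2-a\mu).$$

The measure $\mathcal S$ is positive definite in $(x_1,y)$, so this determinant must be less than $1$. On every network, therefore,

$$\eta_x<4\eta_y/\kappa<8/\kappa.\tag{20}$$

If $\gamma>1/5$, then $\Gamma\le C\kappa$ and (20) suffices. Assume $\gamma\le1/5$ from now on.

**(ii) The term $\sqrt\kappa/\gamma$.** Take four agents and $W_x=\rho I+\gamma\Pi$, with $v_j=\mathrm i^j$ and $\lambda=\rho$. Put $a=B=\frac14$, $h=\mu$ and $\beta^2=a\mu$. After division by $s$, equation (19) reads

$$\frac1{\eta_y}+\frac{\eta_x\rho}{16(s+\gamma)^2}=\frac\mu{\eta_x/4-s}.$$

If $\eta_x^2\ge128\mu\gamma^2$, the left side is larger at $s=0$. The right side tends to infinity as $s\uparrow\eta_x/4$. There is then a positive root, contradicting safety. Hence $\eta_x<12\gamma/\sqrt\kappa$.

Together with (20), this settles Case I. The same argument applies to the ring of [1] for $M\ge5$, with $v_j=e^{2\pi\mathrm ij/M}$.

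**(iii) The terms $1/\gamma^2$ and $\kappa/\gamma^2$.** Take $f_j=\frac1{32}(|x|^2-|y|^2)$. Consider either player, with step size $\eta$, and put $k=\eta/16<1/8$. Let $\lambda$ be an eigenvalue of that player's matrix, and write $r=|\lambda|$, $e=1-r$ and $b=|\operatorname{Im}\lambda|$. Suppose $r\ge\frac12$, $\operatorname{Re}\lambda\ge0$ and $b\ge4e>0$.

The corresponding consensus-error mode has characteristic polynomial

$$z^2+a_1z+a_0=(z-\lambda)^2+k\lambda(z-1).$$

Safety requires both roots to lie in the open unit disc. By the Schur–Cohn criterion, this means $|a_1-a_0a_1^*|<1-|a_0|^2$. With $\theta=1-r^2+k\lambda^*$ and $\phi=\arg\theta$, the criterion becomes

$$(2-k)r+|\theta|<2\cos\phi.$$

Using $\operatorname{Re}\theta\le|\theta|\le2e+k$, we obtain

$$\frac{k^2b^2}{(2e+k)^2}\le\sin^2\phi\le2-2\cos\phi<e^2+k(r-\operatorname{Re}\lambda)\le e^2+2kb^2.$$

First, this gives $k^2/(2e+k)^2<5/16$, so $k<4e$. Substituting back gives $k^2<36e^4/b^2+72e^2k$. Hence

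$$k<78e^2/b.\tag{21}$$

On four agents, the matrix $\rho P+\gamma\Pi$ satisfies Assumption 4 and has the eigenvalue $\mathrm i\rho$. Used as $W_y$, it forces $\eta_y\le C\gamma^2$, and then $\eta_x\le C\gamma^2/\kappa$ by (20). This settles Case III. Used as $W_x$, it forces $\eta_x\le C\gamma^2$.

For $W_y=(I+P)/2$ on $M\ge8$ agents, (21) with $\lambda=(1+e^{2\pi\mathrm i/M})/2$ gives $\eta_y\le CM^{-3}$. This is the bound used in Remark 2.

**(iv) The term $\kappa^{3/4}/\gamma$.** By (i) and (iii), Case II remains only for $\kappa^{-3/4}\le\gamma\le\kappa^{-1/4}$, where this term is the largest of the three.

On four agents, take $W_x=(1-2\gamma)I+2\gamma P$. It satisfies Assumption 4 and has the eigenvalue $\lambda=1-2\gamma(1-\mathrm i)$, with $v_j=\mathrm i^j$. Suppose that $\eta_x\ge128\gamma\kappa^{-3/4}$. We construct a root of (19) with $|1+s|=1$.

Set

$$a=0,\qquad\omega=8\gamma\kappa^{-1/4},\qquad s=e^{\mathrm i\omega}-1,\qquad\eta_xB^2=2\gamma\kappa^{-3/4}.$$

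Then $0<B\le1/8$. As $\kappa\to\infty$, both $\gamma$ and $\omega/\gamma$ tend to zero, uniformly over the stated range. Since $(1-\lambda)^2=-8\mathrm i\gamma^2$,

$$A(s)=-\frac\omega{8\gamma^2}(1+o(1)).$$

For large $\kappa$, the number $Q=\eta_xB^2A(s)$ therefore satisfies $|Q+2\mu|\le\mu$.

Because $1/s=-\frac12-\frac{\mathrm i}2\cot(\omega/2)$, equation (19) holds if we define

$$\eta_x\beta^2=2\tan(\omega/2)\Big(\frac{\sin\omega}{\eta_y}+\operatorname{Im}Q\Big),\qquad h=\frac{1-\cos\omega}{\eta_y}+\frac{\eta_x\beta^2}2-\operatorname{Re}Q.$$

It remains to check that these values are admissible. Since $\omega\ge8\mu$ and $\eta_y<2$, we have $\sin\omega/\eta_y\ge2\mu$. Thus

$$0<\eta_x\beta^2\le3\omega^2/\eta_y,\qquad\mu\le h\le3\mu+2\omega^2/\eta_y.$$

By (20), $\eta_x\eta_y>\kappa\eta_x^2/4\ge64\omega^2$. It follows that $\beta^2\le3/64$ and $h\le4\mu$.

The problem is therefore admissible, and its consensus error has constant nonzero norm. This contradicts safety. Hence $\eta_x<128\gamma\kappa^{-3/4}$, which settles Case II.

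**(v) From step sizes to rounds.** Let $f_j=\varphi(x)-\frac\mu2y^2$ on $\mathbb R\times\mathbb R$, where

$$\varphi(x)=\begin{cases}x^2/2,&|x|\le2\epsilon,\\2\epsilon|x|-2\epsilon^2,&|x|>2\epsilon.\end{cases}$$

Start all agents at $y=0$ and at a common point with $\varphi(x)=\Delta$, and take $D^0=V^0$. The iteration is then gradient descent on $\Phi=\varphi$.

Each step lowers $\varphi$ by at most $4\eta_x\epsilon^2$, and $|\varphi'|=2\epsilon$ wherever $\varphi\ge\Delta/2\ge2\epsilon^2$. Therefore $\mathcal S^t=\|\nabla\Phi(\bar x^t)\|^2=4\epsilon^2$ for all $t\le\Delta/(8\eta_x\epsilon^2)$. Since $\eta_x\le C/\Gamma$, the theorem follows. ∎
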